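# Sampled-Data Feedback Equilibrium Seeking with Random Holding Times: Stability and Optimal Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback equilibrium seeking runs a fixed-point algorithm in closed loop with a stable nonlinear plant. If the algorithm converges with factor $1-\delta$, the tracking gain certified by Belgioioso et al. (2021) grows at least as $\delta^{-2}$ for a fixed sampling period, and as $\delta^{-1}\log(1/\delta)$ for the best one. We hold each input for a random time and reweight the measurements so that plant transients cancel on average. The loop is then input-to-state stable in mean square for every sampling period, with a gain of order $\delta^{-1}$. We prove that this gain is optimal among all controllers up to a universal factor, and that every deterministic controller must pay the logarithm.

## I. Introduction

Power grids, buildings and robot fleets must stay near an optimum or a game equilibrium that moves with unmeasured disturbances. Feedback optimization [3] and feedback equilibrium seeking (FES) [1], [2] do this by feeding plant measurements to an iterative algorithm. Each update excites a transient that corrupts the next measurement, so the algorithm has to be slowed down. We determine by how much.

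The closest work is that of Belgioioso et al. [1]. They prove input-to-state stability (ISS) when the sampling period exceeds a threshold and a relaxation parameter is below a bound that vanishes linearly with the contraction margin $\delta$. The sequel [2] gives local results for wider classes of plants and algorithms. Low-gain results for discrete-time plants appear in [4] and [5], and the explicit gain bound of [5] also vanishes linearly with $\delta$. Timescale separation can be avoided under a dominance condition [6] or with a dynamic model [7]. We assume neither.

Our main tool is randomized truncation of a telescoping sum [8], [9]. It has been used to remove the bias of inexact oracles in optimization [10], [11]. In particular, Carmon et al. [10] use it to eliminate a logarithm from accelerated proximal point methods. We apply it to a physical plant, which cannot be reset and whose equilibrium moves while the controller waits.

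The paper makes three contributions.

1. We give a randomized FES controller whose mean holding time is bounded independently of $\delta$, and prove a global mean-square ISS estimate (Theorem 1). For constant disturbances, convergence persists at $\delta=0$.
2. We prove a lower bound for all controllers that matches this estimate jointly in $\delta$, the sampling period, and the plant's decay rate, overshoot and gain.
3. We determine the optimal gain of deterministic controllers as well. It is larger by a logarithm, so under the assumptions of [1] randomization is necessary for the improvement.

*Notation:* The input space carries a norm $\|u\|=\sqrt{u^\top Pu}$ with $P\succ0$. Lipschitz constants and the projection $\mathrm{proj}_{\mathcal U}$ refer to this norm. Other norms are Euclidean. We write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$ and $a_+=\max\{a,0\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive universal constants.

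## II. Problem Setting

The plant is
$$\dot x=f(x,u,w),\qquad y=g(x,w).\tag{1}$$
Only $y$ is measured, at multiples of a given sampling period $\tau>0$. The assumptions of this section are those of [1].

**Assumption 1.** The map $f$ is locally Lipschitz and $g$ is $\ell_g$-Lipschitz in $x$. Inputs lie in a compact convex set $\mathcal U$. The disturbance is a deterministic Lipschitz signal with values in a compact set $\mathcal W$. We set $\nu=\operatorname{ess\,sup}\|\dot w\|$. □

**Assumption 2.** There are $C^1$ maps $x_{\rm ss}$ and $V$, constants $\mu,\alpha_1,\alpha_2>0$, and a function $\sigma_c$, zero or of class $\mathcal K$, such that $f(x_{\rm ss}(u,w),u,w)=0$,
$$\alpha_1\|x-x_{\rm ss}(u,w)\|^2\le V(x,u,w)\le\alpha_2\|x-x_{\rm ss}(u,w)\|^2,$$
and $\dot V\le-\mu V+\sigma_c(\|\dot w\|)$ along (1) for each constant $u\in\mathcal U$. □

Let $\ell_x>0$ be a Lipschitz constant of $x_{\rm ss}$ in $u$, and let $h(u,w)=g(x_{\rm ss}(u,w),w)$. The desired operating point solves the generalized equation
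$$0\in F(u,y)+\mathcal B(u),\qquad y=h(u,w),\tag{2}$$
with $F$ single-valued and $\mathcal B$ set-valued. Optimality conditions and Nash equilibrium conditions both have this form.

**Assumption 3.** For each $w\in\mathcal W$, (2) has a unique solution $u^*(w)\in\mathcal U$, and $u^*$ is $\ell_*$-Lipschitz. □

The errors to be controlled are $e_u=u-u^*(w)$ and $e_x=x-x_{\rm ss}(u,w)$.

## III. Control Strategy

Let $T(u,y)$ be the update rule of an algorithm for (2), and put $\tilde T(u,w)=T(u,h(u,w))$. The next assumption is also from [1], where it is discussed for proximal-gradient and best-response updates.

**Assumption 4.** The map $T$ is $\ell_T$-Lipschitz in $y$. For some $c=1-\delta\in(0,1)$,
$$\|\tilde T(u,w)-u^*(w)\|\le c\,\|u-u^*(w)\|\qquad\forall u\in\mathcal U,\ w\in\mathcal W.\tag{3}$$
□

We add one condition. It holds whenever $g$ is also Lipschitz in $w$, as assumed in [2].

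**Assumption 5.** The map $\tilde T$ is $\ell_w$-Lipschitz in $w$. □

Define the overshoot $K=\sqrt{\alpha_2/\alpha_1}$ and the loop gain $L=\ell_T\ell_g\ell_x$. At every sample, the controller of [1] performs the update
$$u^+=(1-\varepsilon)u+\varepsilon T(u,y).\tag{4}$$

Our controller uses a base holding time $\theta$, which is any multiple of $\tau$ such that
$$\eta:=K\max\{1,L\}\,e^{-\mu\theta/2}\le 1/64.\tag{5}$$
This condition does not involve $\delta$. Let $J\ge0$ be the least integer with $\eta^{2^J}\le\sqrt\delta/16$, and set $H=2^J\theta$. If $J\ge1$, minimality gives $\sqrt\delta<16\cdot8^{-2^J}$. Hence $2^J=O(1+\log(1/\delta))$ and, for every $J$,
$$2^{5J/2}\sqrt\delta\le2,\qquad 2^{3J/2}\sqrt\delta\le1,\qquad 2^J\delta\le1.\tag{6}$$

Draw independent levels $N_k\in\{0,\dots,J\}$ with $\mathbb P(N_k\ge i)=8^{-i}$ for $i\le J$. Starting from $t_0=0$ and $u_0\in\mathcal U$, apply $u_k$ on $[t_k,t_{k+1})$, where
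$$\begin{aligned}
t_{k+1}&=t_k+H_k,\qquad H_k=2^{N_k}\theta,\\
Y_{k,i}&=T\big(u_k,\,y(t_k+2^i\theta)\big),\qquad 0\le i\le N_k,\\
Z_k&=Y_{k,0}+\textstyle\sum_{i=1}^{N_k}8^i\,(Y_{k,i}-Y_{k,i-1}),\\
u_{k+1}&=\mathrm{proj}_{\mathcal U}\big((u_k+Z_k)/2\big).
\end{aligned}\tag{7}$$
Summing geometric series gives $\mathbb EH_k\le\frac76\theta$ and $\mathbb EH_k^2\le\frac74\theta^2$.

**Remark 1.** A systematic measurement error $b$ adds about $\|b\|^2/\delta$ to the squared tracking error at each update. A zero-mean error adds only its variance. The rare long holds in (7) turn the plant transient from the first kind of error into the second.

## IV. Stability and Tracking Analysis

Let $\mathbb E_k$ denote expectation given $N_0,\dots,N_{k-1}$. For $i>N_k$, let $Y_{k,i}$ be the value that would have been computed had $u_k$ been held longer. Every $Y_{k,i}$ is determined by $N_0,\dots,N_{k-1}$. Put $d_x=\sqrt{\sigma_c(\nu)/(\mu\alpha_1)}$, $d=\ell_T\ell_gd_x$, and
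$$a_0=\|e_x(0)\|/\ell_x,\qquad a_{k+1}=a_k/4+\|u_{k+1}-u_k\|.\tag{8}$$
The first lemma shows that $a_k$ bounds the transient.

**Lemma 1.** Under Assumptions 1, 2 and 4, as long as $u_k$ is held,
$$\|e_x(t)\|\le Ke^{-\mu(t-t_k)/2}(\ell_xa_k+2d_x)+d_x.\tag{9}$$
Moreover, for all $i\ge0$,
$$\|Y_{k,i}-\tilde T(u_k,w(t_k+2^i\theta))\|\le\eta^{2^i}a_k+2d.\tag{10}$$

*Proof.* Given in Appendix A.

The second lemma shows that $Z_k$ has the bias of the longest hold, while the transient contributes a variance bounded independently of $J$.

**Lemma 2.** Under Assumptions 1–5, $Z_k=\tilde T(u_k,w(t_k+H))+b_k+\xi_k$, where $b_k$ is determined by $N_0,\dots,N_{k-1}$, $\mathbb E_k\xi_k=0$, and
$$\|b_k\|\le\sqrt\delta\,a_k/16+2d,\qquad(\mathbb E_k\|\xi_k\|^2)^{1/2}\le a_k/10+\varsigma.$$
Here $\varsigma=7\cdot2^{3J/2}d+2^{5J/2}\ell_w\theta\nu$ if $J\ge1$, and $\varsigma=0$ if $J=0$.

*Proof.* Given in Appendix B.

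These lemmas lead to the main estimate, which also holds between samples.

**Theorem 1.** Let Assumptions 1–5 hold, let $\tau>0$ be arbitrary, and let $\theta$ satisfy (5). Define
$$R(t)=3e^{-\delta t/(128\theta)}\Big(\|e_u(0)\|+\frac{\|e_x(0)\|}{\ell_x}\Big)+\gamma(\nu),\tag{11}$$
$$\gamma(\nu)=\frac{105\,\ell_*\theta\nu+340\,d}{\delta}+\frac{35\cdot2^{5J/2}\ell_w\theta\nu}{\sqrt\delta}\le\frac{(105\,\ell_*+70\,\ell_w)\theta\nu+340\,d}{\delta}.\tag{12}$$
For every initial condition and all $t\ge0$, the loop (1), (7) satisfies
$$\|e_u(t)\|_{\rm rms}\le R(t),\qquad\|e_x(t)\|_{\rm rms}\le4K\ell_xR(t)+3Kd_x.$$
If $J=0$ or $w$ is constant, Assumption 5 and the terms in $\ell_w$ can be dropped. If $w$ is constant and $\beta\in(0,1)$, then with probability at least $1-\beta$ we have $\|e_u(t)\|\le R(t)/\sqrt\beta$ for all $t$ simultaneously.

*Proof.* Given in Appendix C.

The output is controlled as well, because $\|y-h(u^*(w),w)\|\le\ell_g(\|e_x\|+\ell_x\|e_u\|)$. Since (5) is free of $\delta$, the method also works with no contraction margin.

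**Corollary 1.** Let Assumptions 1 and 2 hold with constant $w$, and let $T$ be $\ell_T$-Lipschitz in $y$. Suppose that $\tilde T(\cdot,w)$ is continuous, has a nonempty set $\mathcal S$ of fixed points in $\mathcal U$, and satisfies $\|\tilde T(u,w)-s\|\le\|u-s\|$ for $u\in\mathcal U$, $s\in\mathcal S$. Run (7) under (5) with $J=\infty$. Then, almost surely, $u(t)$ converges to a point of $\mathcal S$ and $e_x(t)\to0$.

*Proof.* Given in Appendix D.

We turn to optimality. Fix $\tau,\mu>0$, $K\ge1$, $L\ge6$ and $0<\delta\le1/2$. Let $\mathcal P$ be the class of problems, of any dimension, that satisfy Assumptions 1–5 with these constants and with $\ell_*=1$, $\ell_w=2$, $\sigma_c=0$.

A *controller* applies the given $u_0$ on $[0,\tau)$. At each later sample it picks an input in $\mathcal U$ as a measurable function of the samples so far and a random seed. It may know everything about the problem except the map $g$. It is *deterministic* if it uses no seed. Set
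$$t_{\rm r}=\frac{\tau+\mu^{-1}\log(KL)}{\delta},\qquad t_{\rm d}=\frac{\tau+\mu^{-1}\log(KL/\delta)}{\delta}.$$

**Theorem 2.** There is a universal $c_0>0$ with the following property. Fix a controller and $\omega,\nu\ge0$, not both zero. Then there are $t_f\ge c_0t_{\rm r}$ and a problem in $\mathcal P$, with $w(t)=\omega+\nu\min\{t,t_f\}$, $e_x(0)=0$ and $\|e_u(0)\|\le\omega$, such that
$$\|e_u(t_f)\|_{\rm rms}\ge(\omega+\nu t_f)/10.\tag{13}$$
If the controller is deterministic, one can take $t_f\ge c_0t_{\rm d}$.

*Proof.* The problems are built in Section V and analyzed in Appendices E and F.

Define the *gain* of a controller as the supremum of $\|e_u(t)\|_{\rm rms}/\nu$ over $\mathcal P$, all $t$ and all nonconstant disturbances, from zero initial errors. Let $\Gamma_{\rm r}$ be its infimum over all controllers, and $\Gamma_{\rm d}$ its infimum over deterministic ones.

**Corollary 2.** $\Gamma_{\rm r}\asymp t_{\rm r}$ and $\Gamma_{\rm d}\asymp t_{\rm d}$.

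*Proof.* The lower bounds follow from (13) with $\omega=0$. On $\mathcal P$, (12) gives the gain $245\,\theta/\delta$. The least $\theta$ satisfying (5) is at most $\tau+2\mu^{-1}\log(64KL)$, which bounds $\Gamma_{\rm r}$. The least $\theta$ with $\eta\le\sqrt\delta/64$ gives $J=0$, so (7) is deterministic, and this bounds $\Gamma_{\rm d}$. ∎

With $\nu=0$, the same argument shows that $t_{\rm r}$ and $t_{\rm d}$ are also the orders of the optimal times to reduce an initial input error twentyfold.

**Remark 2.** Take $P=I$ for comparison. Theorems 1 and 2 of [1] require $\tau>\mu^{-1}\log(\alpha_2/\alpha_1)$ and a bound on $\varepsilon$ that implies $\varepsilon\le\min\{1,\delta e^{\mu\tau}/(K^2L)\}$. Their decay factor per sample is at least $1-\varepsilon\delta$, so the certified gain is at least of order $\tau/(\varepsilon\delta)$. As $\delta\to0$, this is $\delta^{-2}$ for fixed $\tau$ and $\delta^{-1}\log(1/\delta)$ at best. By Corollary 2, no deterministic modification of (4) improves on the latter order. Theorem 1 gives $\delta^{-1}$ at every $\tau$.

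**Remark 3.** The numerical constants are not optimized, and the separation they give appears only for very small $\delta$. The lower bounds concern estimates that are uniform in time and dimension. We do not claim that the terms in $d$ and $\ell_w$ are individually optimal.

## V. Worst-Case Examples

Both examples use the state $x=(p,z)\in\mathbb R^n\times\mathbb R^n$ with
$$\dot p=\mu(u-p),\qquad\dot z=-\mu z+\mu K|u-p|,\qquad p(0)=z(0)=u_0=0,\tag{14}$$
where $|\cdot|$ acts componentwise. Here $x_{\rm ss}=(u,0)$ and $\ell_x=1$. For $V=K^2\|p-u\|^2+\|z\|^2$ and constant $u$,
$$\dot V=-2\mu V+2\mu K\langle z,|u-p|\rangle\le-\mu V.$$
So Assumption 2 holds with $\alpha_1=1$, $\alpha_2=K^2$ and $\sigma_c=0$. Since $\dot z=-\mu z+K|\dot p|$, the state $z$ records recent motion: componentwise,
$$z(t)\ge Ke^{-\mu(t-t')}|p(t)-p(t')|,\qquad0\le t'\le t.\tag{15}$$

Take $P=I$, $T(u,y)=y$, $F(u,y)=u-y$ and $\mathcal B\equiv\{0\}$. With $\bar w=\omega+\nu t_f$, let $\mathcal W=[0,\bar w]$ and let $\mathcal U$ be the ball of radius $\bar w$ about the origin. It remains to choose $g$.

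### A. A Chain that Reveals One Coordinate at a Time

Let $m=\lceil1/\delta\rceil$ and $\epsilon>0$, and let $i_1,\dots,i_{2m}$ be distinct indices. Set
$$y_{i_1}=\sqrt{1-c^2}\,w,\qquad y_{i_{l+1}}=c\,\big(p_{i_l}-\epsilon-(L-1)z_{i_l}\big)_+\quad(1\le l<2m),\tag{16}$$
with all other outputs zero. Shift operators are standard in fixed-point lower bounds [12], and dead zones around hidden directions are standard against randomized methods [13]. The term in $z$ makes the discovery of each new index cost a settling time.

### B. A Plant that Misleads Deterministic Controllers

Let $v_1,\dots,v_{M+1}$ be orthonormal. For $\zeta\in\mathbb R^n$ put $\zeta_0=1$, $\zeta_l=\langle v_l,\zeta\rangle$ for $l\ge1$, and $\pi_l=(\sum_{l<i\le M}\zeta_i^2)^{1/2}$. Define
$$\phi(\zeta)=\sum_{l=0}^{M-1}\psi_l\chi_l\,v_{l+1},\qquad\psi_l=\min\{|\zeta_l|,1\},\quad\chi_l=\min\{(2-\pi_l)_+,1\}.\tag{17}$$
The cutoff by tail norms is modeled on [14]. With $\rho=\sqrt\delta\,w$, let
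$$q(p,w)=(1-2\delta)p+\rho\,\phi(p/\rho),$$
where the last term is zero if $w=0$. For a vector $s$ chosen later, set
$$y=\text{the projection of }q(p,w)\text{ onto the ball with center }ws\text{ and radius }c\|p-ws\|+\|z\|.\tag{18}$$
The equilibrium is $ws$. While $q$ lies in the ball, the output does not depend on $s$. A deterministic controller lets $z$ decay only at predictable times, and $s$ will be chosen to keep $q$ in the ball at those times.

## VI. Conclusion

With random holding times, a dynamic plant costs one settling time per iteration, however slowly the algorithm contracts. This gives the optimal tracking gain of sampled-data FES up to a universal factor, and deterministic controllers cannot attain it. The map in Section V-B satisfies (3) but need not contract distances between arbitrary inputs. We leave open the optimal deterministic gain under that stronger property.

## Appendix

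### A. Proof of Lemma 1

While the input is constant on $[t',t]$, Assumption 2 gives $V(t)\le e^{-\mu(t-t')}V(t')+\sigma_c(\nu)/\mu$. Thus solutions do not escape, and
$$\|e_x(t)\|\le Ke^{-\mu(t-t')/2}\|e_x(t')\|+d_x.$$
We claim that $\|e_x(t_k)\|\le\ell_xa_k+2d_x$, which gives (9). This holds for $k=0$. Since $Ke^{-\mu H_k/2}\le1/4$, induction gives
$$\|e_x(t_{k+1})\|\le\tfrac14(\ell_xa_k+2d_x)+d_x+\ell_x\|u_{k+1}-u_k\|\le\ell_xa_{k+1}+2d_x.$$
For (10), multiply (9) by $\ell_T\ell_g$ and use $K\max\{1,L\}e^{-\mu2^i\theta/2}\le\eta^{2^i}\le1/2$. ∎

### B. Proof of Lemma 2

Set $b_k=Y_{k,J}-\tilde T(u_k,w(t_k+H))$. Its bound follows from (10) and the choice of $J$. Then
$$\xi_k=\sum_{i=1}^J\big(8^i\mathbf 1_{\{N_k\ge i\}}-1\big)(Y_{k,i}-Y_{k,i-1}).$$
The $i$th coefficient has mean zero and second moment at most $8^i$. By (10) and Assumption 5,
$$\|Y_{k,i}-Y_{k,i-1}\|\le2\eta^{2^{i-1}}a_k+4d+2^{i-1}\ell_w\theta\nu.$$
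Minkowski's inequality and $\eta^{2^{i-1}}\le64^{-i}$ give
$$(\mathbb E_k\|\xi_k\|^2)^{1/2}\le\sum_{i=1}^J8^{i/2}\big(2\cdot64^{-i}a_k+4d+2^{i-1}\ell_w\theta\nu\big)\le\frac{a_k}{10}+\varsigma.$$
Assumption 5 is used only here, and only when $J\ge1$ and $\nu>0$. ∎

### C. Proof of Theorem 1

Define
$$s_k=u^*(w(t_k+H)),\quad D_k=\|u_k-s_k\|,\quad r_k=\tilde T(u_k,w(t_k+H))-u_k,\quad W_k=D_k^2+a_k^2/8.$$
We drop the index $k$ where possible.

*Step 1: one update with the target frozen.* Let $X=u+r/2-s$. The parallelogram law and (3) give
$$\|X\|^2\le(1-\delta/2)D^2-\|r\|^2/4.$$
Since $u_k,s_k\in\mathcal U$, we have $\|u_{k+1}-s\|\le\|X+(b+\xi)/2\|$ and $a_{k+1}\le a/4+(\|r\|+\|b\|+\|\xi\|)/2$. So $W':=\|u_{k+1}-s\|^2+a_{k+1}^2/8$ satisfies
$$W'\le\Big\|X+\frac{b+\xi}2\Big\|^2+\frac{a^2}{32}+\frac{\|r\|^2+\|b\|^2+\|\xi\|^2}8.\tag{19}$$
Take expectations, using $\mathbb E_k\xi=0$ and $\langle X,b\rangle\le\delta D^2/4+\|b\|^2/\delta$:
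$$\mathbb E_kW'\le\Big(1-\frac\delta4\Big)D^2-\frac{\|r\|^2}8+\frac{a^2}{32}+\Big(\frac1\delta+\frac38\Big)\|b\|^2+\frac38\mathbb E_k\|\xi\|^2.\tag{20}$$

*Step 2: weighting by elapsed time.* Let $\lambda=\delta/(64\theta)$. By (6),
$$0\le e^{\lambda H_k}-1\le\delta2^{N_k}/32\le1/32,$$
and the mean of $e^{\lambda H_k}-1$ is at most $\delta/16$. From (19) we also have the pathwise bound
$$W'\le2D^2+a^2/32+\tfrac98(\|b\|^2+\|\xi\|^2).$$
Multiply it by $e^{\lambda H_k}-1$, take expectations, and add (20):
$$\mathbb E_k[e^{\lambda H_k}W']\le\Big(1-\frac\delta8\Big)D^2+\frac{17a^2}{512}+\frac{3\|b\|^2}{2\delta}+\frac12\mathbb E_k\|\xi\|^2.$$
Lemma 2 gives $\|b\|^2\le\delta a^2/128+8d^2$ and $\mathbb E_k\|\xi\|^2\le a^2/50+2\varsigma^2$. The total coefficient of $a^2$ is then less than $1/16$, so
$$\mathbb E_k[e^{\lambda H_k}W']\le(1-\delta/8)W_k+12d^2/\delta+\varsigma^2.$$

*Step 3: moving the target.* Since $\|s_{k+1}-s_k\|\le\ell_*\nu H_k$, Young's inequality gives
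$$W_{k+1}\le(1+\delta/8)W'+9(\ell_*\nu H_k)^2/\delta.$$
Also $\mathbb E[e^{\lambda H_k}H_k^2]\le\frac{33}{32}\cdot\frac74\theta^2$. Therefore $G_k=e^{\lambda t_k}W_k$ satisfies
$$\mathbb E_kG_{k+1}\le G_k+Be^{\lambda t_k},\qquad B=\frac{17(\ell_*\theta\nu)^2+14d^2}{\delta}+2\varsigma^2.\tag{21}$$

*Step 4: continuous time.* Fix $t$ and let $\kappa=\min\{k:t_k>t\}$, a bounded stopping time. The times $t_k$ are at least $\theta$ apart, so
$$\sum_{k<\kappa}e^{\lambda t_k}\le\frac{e^{\lambda t}}{1-e^{-\lambda\theta}}\le\frac{65\,e^{\lambda t}}\delta.$$
Optional stopping in (21) yields $\mathbb EW_\kappa\le e^{-\lambda t}W_0+65B/\delta$.

Now $u(t)=u_{\kappa-1}$, $t_\kappa\le t+H$ and $a_{\kappa-1}\le4a_\kappa$. By (8), (9) and the Cauchy–Schwarz inequality,
$$\|e_u(t)\|\le D_\kappa+a_\kappa+2\ell_*\nu H\le3\sqrt{W_\kappa}+2\ell_*\nu H,$$
$$\|e_x(t)\|\le4K\ell_xa_\kappa+3Kd_x\le4K\ell_x\cdot3\sqrt{W_\kappa}+3Kd_x.$$
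Moreover, $\sqrt{W_0}\le\|e_u(0)\|+a_0+\ell_*\nu H$ and
$$3\sqrt{65B/\delta}\le(100\,\ell_*\theta\nu+91\,d)/\delta+35\,\varsigma/\sqrt\delta.$$
Substituting $\varsigma$ and using (6), which includes $H\le\theta/\delta$, proves both mean-square bounds.

If $w$ is constant, then $B=0$ and $G_k$ is a nonnegative supermartingale. By the maximal inequality, $\sup_kG_k\le W_0/\beta$ with probability at least $1-\beta$. On that event $W_\kappa\le e^{-\lambda t}W_0/\beta$ for every $t$, which proves the last claim. ∎

### D. Proof of Corollary 1

Lemma 1 does not use (3), and here $d=\nu=0$. Hence $Y_{k,i}\to\tilde T(u_k,w)$ as $i\to\infty$, and the series in Appendix B converges in mean square. So Lemma 2 holds with $b_k=0$ and $\varsigma=0$.

Fix $s\in\mathcal S$ and use it in place of $s_k$. Taking expectations in (19) gives
$$\mathbb E_kW_{k+1}\le W_k-\|r_k\|^2/8-a_k^2/16.$$
Thus, almost surely, $W_k$ converges, $r_k\to0$ and $a_k\to0$. By (9), $e_x\to0$.

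We finish with the stochastic Fejér argument of [15]. Almost surely, $\|u_k-s\|$ converges for all $s$ in a countable dense subset of $\mathcal S$, and hence for all $s\in\mathcal S$. By compactness $(u_k)$ has a cluster point. It lies in $\mathcal S$ because $r_k\to0$ and $\tilde T$ is continuous. The whole sequence therefore converges to it. ∎

### E. Proof of Theorem 2: Arbitrary Controllers

*Membership in $\mathcal P$.* The map (16) is $L$-Lipschitz in $(p,z)$ and $1$-Lipschitz in $w$, and $\tilde T(\cdot,w)$ is a $c$-contraction. Its fixed point satisfies $u^*(0)=0$. By induction on $l$, the coordinate $u^*_{i_l}$ is $\sqrt{1-c^2}\,c^{l-1}$-Lipschitz in $w$, and
$$u^*_{i_l}(w)\ge\sqrt{1-c^2}\,c^{l-1}w-(l-1)\epsilon.$$
So $u^*$ is $1$-Lipschitz with values in $\mathcal U$, and the problem is in $\mathcal P$.

*A censored run.* Let $\vartheta$ be the least multiple of $\tau$ strictly above $\mu^{-1}\log(K(L-1))$, and let $t_f=\vartheta/(2\delta)$. Then $t_f\ge t_{\rm r}/6$. Choose the distinct indices uniformly at random. Consider the run in which the controller is shown zero in place of $y_{i_l}$ at all times before $(l-1)\vartheta$, for each $l$.

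In this run, inputs chosen before $(l-1)\vartheta$ depend only on the seed and on $i_1,\dots,i_{l-1}$. Call the run *bad* if, for some $l$, such an input chosen by time $t_f$ has its $i_l$th coordinate above $\epsilon$. Each input has at most $(\bar w/\epsilon)^2$ coordinates above $\epsilon$. Hence
$$\mathbb P(\text{bad})\le\frac{2m\,(1+t_f/\tau)\,(\bar w/\epsilon)^2}{n-2m}.$$

*Censoring changes nothing.* Suppose the run is not bad. Take $l\ge2$ and a sample time $t\le t_f$ with $t<(l-1)\vartheta$. Put $i=i_{l-1}$ and $t'=\min\{t,(l-2)\vartheta\}$. The $i$th input coordinate is at most $\epsilon$ on $[0,t')$, so $p_i(t')\le\epsilon$. Also
$$t-t'\le\vartheta-\tau\le\mu^{-1}\log(K(L-1)).$$
By (15), $p_i(t)-\epsilon\le(L-1)z_i(t)$, so $y_{i_l}(t)=0$. By induction over the samples, the true and censored runs agree up to $t_f$.

*The error.* Since $t_f<m\vartheta$, in a run that is not bad we have $u_{i_l}(t_f)\le\epsilon$ for $l>m$. Thus
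$$\|e_u(t_f)\|^2\ge\sum_{l=m+1}^{2m}\big(\sqrt{1-c^2}\,c^{l-1}\bar w-l\epsilon\big)_+^2.$$
As $\epsilon\to0$, the right side tends to $(c^{2m}-c^{4m})\bar w^2$. This exceeds $\bar w^2/70$, because $1/8\le c^m\le1/e$. Choose $\epsilon$ small and then $n$ large. The mean of $\|e_u(t_f)\|^2$ over seed and indices is then at least $\bar w^2/100$, so some fixed choice of indices gives (13). ∎

### F. Proof of Theorem 2: Deterministic Controllers

We first record the properties of (17).

**Lemma 3.** For all $\zeta,\zeta'$ and $\epsilon\ge0$:

(a) $\|\phi(\zeta)\|\le\sqrt5$ and $\langle\phi(\zeta),\zeta\rangle\le2\sqrt5$;

(b) $\|\phi(\zeta)\|\ge1$ if $\zeta_M=0$;

(c) $\|\phi(\zeta)-\phi(\zeta')\|\le(1+\sqrt5)\|\zeta-\zeta'\|$;

(d) $\|\phi((1+\epsilon)\zeta)-\phi(\zeta)\|\le3\sqrt5\,\epsilon$.

*Proof.* The set $I(\zeta)=\{l:\pi_l<2\}$ is a final segment of $\{0,\dots,M-1\}$ and is the support of $\chi$. If it is nonempty with least element $j$, then $\sum_{l\in I}\psi_l^2\le1+\pi_j^2\le5$ and $\sum_{l\in I}\zeta_{l+1}^2=\pi_j^2\le4$. This gives (a).

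For (b), take the largest $l<M$ with $\zeta_l^2+\pi_l^2\ge1$, which exists because $\zeta_0=1$. Then $\pi_l<1$, so $\chi_i=1$ for $i\ge l$ and $\|\phi\|^2\ge\psi_l^2+\pi_l^2\ge1$.

For (c), assume by symmetry that $I(\zeta')\subseteq I(\zeta)$, and write
$$\psi'_l\chi'_l-\psi_l\chi_l=(\psi'_l-\psi_l)\chi'_l+\psi_l(\chi'_l-\chi_l).$$
The first term has $\ell^2$ norm at most $\|\zeta-\zeta'\|$. The second is supported on $I(\zeta)$, and $|\chi'_l-\chi_l|\le\|\zeta-\zeta'\|$.

For (d), use the same identity with $\zeta'=(1+\epsilon)\zeta$. Both terms are supported on $I(\zeta)$, where they are bounded by $\epsilon\psi_l$ and $2\epsilon\psi_l$. ∎

Now set
$$\Delta=\frac{\log(1/\delta)}{120\mu},\quad m=\Big\lfloor\frac1{6144\,\delta}\Big\rfloor,\quad t_f=m\Delta,\quad M=\lfloor t_f/\tau\rfloor,\quad n=2M+1.$$
We may assume $\delta\le480^{-4}$ and $M\ge1$. Otherwise $t_{\rm d}\asymp t_{\rm r}$ and Appendix E suffices. We have $t_f\asymp t_{\rm d}-t_{\rm r}$, so it is enough to prove (13) for this $t_f$ and then use whichever example has the longer horizon.

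*Membership in $\mathcal P$.* Suppose $\|s\|^2\le1/2$. By (18), (3) holds with $u^*(w)=ws$. Projection onto a ball is $1$-Lipschitz in each of the point, the center and the radius. So (c) gives $\ell_g\le((3+\sqrt5)^2+1)^{1/2}<6$. By (a) and (d), $\rho\,\phi(p/\rho)$ is $4\sqrt5$-Lipschitz in $\rho$. Hence $\ell_w\le2\|s\|+4\sqrt{5\delta}\le2$.

*A simulated run.* We use a resisting oracle [16]. At time $k\tau$, for $1\le k\le M$, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to all inputs applied so far. Then show the controller $q(p(k\tau),w(k\tau))$. This is well defined: $p(k\tau)$ lies in the span of past inputs, so it is orthogonal to every $v_l$ with $l\ge k$, and $q$ involves only $v_1,\dots,v_k$. Finally, choose $v_{M+1}$ orthogonal to $v_1,\dots,v_M$ and to all inputs chosen up to $t_f$.

Let $\phi_k$ be the value of $\phi(p/\rho)$ at time $k\tau$. Then $1\le\|\phi_k\|\le\sqrt5$. All products $\langle\phi_j,\phi_k\rangle$ are nonnegative, because the coefficients in (17) are.

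*Quiet samples.* Call a sample *quiet* if $\|z\|<30\delta w$ there. At a quiet time $t$, (15) gives
$$\|p(t)-p(t')\|\le\delta^{-1/4}\cdot30\delta\,w(t)\le\rho(t)/16\qquad\text{for }(t-30\Delta)_+\le t'\le t.$$
Split $(0,t_f]$ into the windows $(0,30\Delta]$ and $(i\Delta,(i+1)\Delta]$ for $30\le i<m$. Let $j<k$ be quiet samples in one window.

In the first window, take $t'=0$. By (c), both $\phi_j$ and $\phi_k$ are within $(1+\sqrt5)/16$ of $\phi(0)$. In any other window, $\rho(k\tau)/\rho(j\tau)\le31/30$, so (c) and (d) give
$$\|\phi_j-\phi_k\|\le(1+\sqrt5)/16+\sqrt5/10.$$
In both cases $\|\phi_j-\phi_k\|\le1/2$, and hence $\langle\phi_j,\phi_k\rangle\ge1/2$.

*Choice of $s$.* We use the perceptron argument [17]. Start from $s'=0$ and scan the quiet samples in order. Whenever $\langle\phi_k,s'\rangle<8\sqrt\delta$, add $16\sqrt\delta\,\phi_k$ to $s'$. After an addition, $\langle\phi_j,s'\rangle\ge8\sqrt\delta$ for every quiet $j$ in that window, and later additions preserve this. So there are at most $m$ additions, and at the end the inequality holds at every quiet sample.

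Each addition increases $\|s'\|^2$ by at most $256\delta+5\cdot256\delta=1536\delta$. Thus $\|s'\|^2\le1/4$. Put $s=s'+v_{M+1}/2$, so that $\|s\|^2\le1/2$.

*The simulated run is the true run.* At sample $k$, let $D=\|p-ws\|$. Then $D\ge w/2$, because $p\perp v_{M+1}$. By convexity,
$$\|(1-2\delta)p-ws\|^2\le(1-2\delta)D^2+2\delta w^2\|s\|^2\le c^2D^2+\delta w^2.$$
Together with (a) and $1+4\sqrt5+5<15$, this gives
$$\|q-ws\|^2\le c^2D^2+w^2\big(15\delta-2\sqrt\delta\,\langle\phi_k,s\rangle\big).$$
At a quiet sample the last term is negative. At any other sample it is at most $15\delta w^2\le2cD\|z\|$. In both cases $\|q-ws\|\le cD+\|z\|$, so (18) returns $y=q$.

By induction, the true closed loop reproduces the simulated run. Since $u(t_f)\perp v_{M+1}$, we conclude that $\|e_u(t_f)\|\ge\bar w/2$. ∎

## References

[1] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, S. Bolognani, J. Lygeros, F. Dörfler, "Sampled-data online feedback equilibrium seeking: Stability and tracking," arXiv:2103.13988.

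[2] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, S. Bolognani, R. S. Smith, J. Lygeros, F. Dörfler, "Online feedback equilibrium seeking," arXiv:2210.12088.

[3] A. Hauswirth, Z. He, S. Bolognani, G. Hug, F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annual Reviews in Control*, 2024.

[4] J. W. Simpson-Porco, "Low-gain stability of projected integral control for input-constrained discrete-time nonlinear systems," arXiv:2103.06836.

[5] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, R. Carli, "Timescale separation through the lens of operator theory," arXiv:2608.02443.

[6] M. Bianchi, F. Dörfler, "A stability condition for online feedback optimization without timescale separation," arXiv:2412.10964.

[7] N. Yousefi, J. W. Simpson-Porco, "Removing time-scale separation in feedback-based optimization via estimators," arXiv:2511.03903.

[8] C.-H. Rhee, P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

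[9] A. Beatson, R. P. Adams, "Efficient optimization of loops and limits with randomized telescoping sums," arXiv:1905.07006.

[10] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, "RECAPP: Crafting a more efficient catalyst for convex optimization," arXiv:2206.08627.

[11] A. Paing, A. Jacot, "Convex optimization is free when accuracy is expensive," arXiv:2609.35418.

[12] J. Park, E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *ICML*, 2022.

[13] B. Woodworth, N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[14] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.

[15] P. L. Combettes, J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM Journal on Optimization*, 2015.

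[16] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Symposium on the Mathematical Theory of Automata*, 1962.
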